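# Tight Bounds for Partially Calibrated Regularizers in Online Semi-Definite Programming, and a Regularizer Independent of the Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** In online semi-definite programming (OSDP) with side information, the decisions are $N\times N$ positive semi-definite matrices with bounded entries and bounded $\Gamma$-trace norm. For entries and losses of unit scale, Liu, Moridomi, Hatano and Takimoto obtained regret $O(\sqrt{DT})$, where $D$ is the normalized $\Gamma$-trace budget, by building $\Gamma$ into a log-determinant regularizer. We study how far this dependence on $\Gamma$ can be reduced. Let $4\le D\le N$, and let follow-the-regularized-leader use a convex regularizer that is rotation invariant on a subspace of codimension $r$. For $T\ge N^5$, the best achievable regret, in the worst case over $\Gamma$, is $\Theta\big(\sqrt{TDN/(r+\sqrt{DN})}\big)$. For $r=0$ it is $\Theta(\min\{T,(DN)^{1/4}\sqrt T\})$ at every horizon, even if the regularizer is chosen anew in each round. In contrast, we construct one regularizer, independent of $\Gamma$, that has regret at most $4\sqrt{DT}$ on every such decision set when the learning rate is tuned to $D$ and $T$. No fixed convex regularizer of the predicted block alone has this property.

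**Keywords:** online semi-definite programming; log-determinant; side information; lower bound; spectral regularizer

**MSC:** 68W27

## 1. Introduction

Online semi-definite programming (OSDP) is a repeated game that underlies many algorithms for online matrix prediction. In round $t$, (i) the algorithm picks an $N\times N$ positive semi-definite matrix $W_t$ from a decision set, (ii) the environment picks a loss matrix $L_t$, and (iii) the algorithm pays the inner product of the two. The usual strategy is follow-the-regularized-leader (FTRL), and its regret depends strongly on the regularizer.

Hazan et al. [2] reduced several matrix prediction problems to OSDP and used the entropic regularizer. Christiano [3] and Moridomi et al. [4] saved a logarithmic factor by switching to the log-determinant. Herbster et al. [5] added side information to online binary matrix completion (OBMC). Liu et al. [1] encoded this side information by a positive definite matrix $\Gamma$ and a constraint $\mathrm{Tr}(\Gamma W\Gamma)\le\tau$. With the *$\Gamma$-calibrated* regularizer $-\ln\det(\Gamma W\Gamma+\epsilon E)$, they proved a regret bound that does not involve $N$. At unit scale it reads $O(\sqrt{DT})$, where $D$ is $\tau$ times the largest entry of $\Gamma^{-2}$.

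A central message of [1] is that the regularizer has to be adapted to the side information. The evidence given there is an example in which one reduction yields a weak upper bound. This leaves three questions. How well can a regularizer that sees only the eigenvalues of $W$ perform? Is calibration with a low-rank approximation of the side information enough? Does the regularizer have to depend on $\Gamma$ at all?

We answer all three. At unit scale, and for $4\le D\le N$, our results are as follows.

1. Suppose the regularizer is convex and rotation invariant on a subspace of codimension $r$. For $T\ge N^5$, the best regret of FTRL in the worst case over $\Gamma$ is
$$\Theta\left(\sqrt{\frac{DN}{r+\sqrt{DN}}\;T}\right).$$
Thus calibrating $\sqrt{DN}$ dimensions gains only a constant factor over calibrating none. When $D=o(N)$, the bound of [1] requires $r=\Omega(N)$.
2. For $r=0$, the answer is $\Theta(\min\{T,(DN)^{1/4}\sqrt T\})$ at every horizon. The standard log-determinant attains it. The lower bound holds even if the regularizer and the learning rate change in every round, with full knowledge of $\Gamma$ and the past.
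3. One explicit regularizer, which does not depend on $\Gamma$, attains the regret and mistake bounds of [1] for all $\Gamma$. The side information then enters only through the decision set and the scalar learning rate. This relies on the semi-definite formulation: every fixed convex regularizer of a $1\times n$ prediction matrix suffers regret $\Omega(\min\{T,\sqrt{nT}\})$ for some side information with $D=2$.

The obstacle is therefore rotation invariance, and the regularizer need not know $\Gamma$.

Srebro et al. [6] and Gatmiry et al. [7] showed that each pair of symmetric convex decision and loss sets has a near-optimal regularizer, which is tailored to that pair. Levy and Duchi [8] proved lower bounds for Euclidean gradient methods on vector problems. We know of no earlier lower bound for a family of regularizers in the problem of [1], and of no earlier regularizer that serves all $\Gamma$ at once.

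Some of our tools come from earlier work. The link between the range of a regularizer and martingales is the idea behind [6]. Lower bounds on the regret of FTRL through its potential function appear in Gofer and Mansour [9]. Awasthi et al. [10] analyzed the log-determinant through its Hessian. Up to sign and scaling, the function that we use as a $\Gamma$-independent regularizer is known in information theory as Gaussian mutual information under least favorable noise [11,12].

Section 2 fixes the setting. Sections 3 and 4 prove the first two results. Section 5 constructs the $\Gamma$-independent regularizer, and Section 6 turns to matrix completion. Appendix A contains the proofs of two standard lemmata.

## 2. Preliminaries

We write $\mathbb S$, $\mathbb S_+$ and $\mathbb S_{++}$ for the $N\times N$ symmetric, positive semi-definite and positive definite matrices. The identity is $E$, the standard basis vectors are $e_i$, and $X\bullet Y$ is the entrywise inner product. The norms $\|X\|_1$ and $\|X\|_\infty$ are always entrywise. For $W\in\mathbb S_+$, the norm $\|W\|_\infty$ is the largest diagonal entry. If $u,v$ are orthonormal, the reflection $E-(u-v)(u-v)^\top$ *swaps* $u$ and $v$ and fixes every vector orthogonal to both.

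### 2.1. OSDP with Bounded Γ-Trace Norm

For $\Gamma\in\mathbb S_{++}$ and $\tau,\beta,g>0$, the decision set and the loss set of [1] are
$$\mathcal K=\{W\in\mathbb S_+:\mathrm{Tr}(\Gamma W\Gamma)\le\tau,\ \|W\|_\infty\le\beta\},\qquad \mathcal L=\{L\in\mathbb S:\|L\|_1\le g\}.$$
Put $\rho=\max_i(\Gamma^{-2})_{ii}$. We call $\rho\tau/\beta$ the *complexity* of the problem. All algorithms in this paper are deterministic, and
$$\mathrm{Regret}(T)=\sup_{L_1,\dots,L_T\in\mathcal L}\ \max_{W\in\mathcal K}\ \sum_{t=1}^T L_t\bullet(W_t-W).$$
The main theorem of [1] gives $\mathrm{Regret}(T)=O(g\beta\sqrt{DT})$ for problems of complexity at most $D$.

A *regularizer* is a lower semicontinuous convex function $R:\mathbb S_+\to\mathbb R\cup\{+\infty\}$ that is finite on $\mathbb S_{++}$. With $S_t=L_1+\dots+L_t$ and a learning rate $\eta>0$, FTRL plays
$$W_t\in\arg\min_{W\in\mathcal K}\ \big(R(W)+\eta\,S_{t-1}\bullet W\big).$$
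Ties are broken by an arbitrary fixed rule, so that $W_t$ is a function of $S_{t-1}$.

Following [4], $R$ is *$\sigma$-strongly convex with respect to $\mathcal L$* if, for all $X,Y\in\mathcal K$, $L\in\mathcal L$ and $\alpha\in[0,1]$,
$$R(\alpha X+(1-\alpha)Y)\le\alpha R(X)+(1-\alpha)R(Y)-\frac\sigma2\alpha(1-\alpha)|L\bullet(X-Y)|^2.\tag{1}$$
The *range* of $R$ is $\sup_{\mathcal K}R-\min_{\mathcal K}R$.

**Lemma 1** ([4]). *If $R$ satisfies (1) and has range at most $H_0$, then FTRL has $\mathrm{Regret}(T)\le H_0/\eta+\eta T/\sigma$.*

We use the following family of log-determinant regularizers:
$$R_C(W)=\ln\det C-\ln\det(W+C),\qquad C\in\mathcal C=\{C\in\mathbb S_{++}:\|C\|_\infty\le\beta\}.$$
Up to an additive constant, $C=(\beta/\rho)\Gamma^{-2}$ gives the regularizer of [1], and $C=\epsilon E$ gives the standard one.

**Lemma 2.** *For $C\in\mathcal C$, the function $R_C$ satisfies (1) with $\sigma=1/(4g^2\beta^2)$, and $-\mathrm{Tr}(C^{-1}W)\le R_C(W)\le0$ on $\mathbb S_+$.*

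**Proof.** Let $W\in\mathcal K$, $A=W+C$, $X\in\mathbb S$ and $Y=A^{-1/2}XA^{-1/2}$. The second derivative of $R_C$ at $W$ in direction $X$ is $\|Y\|_F^2$. Since $A_{ii}\le2\beta$,
$$|X_{ij}|=|(A^{1/2}e_i)^\top Y(A^{1/2}e_j)|\le2\beta\|Y\|_F.$$
Hence $|L\bullet X|\le2g\beta\|Y\|_F$ for $L\in\mathcal L$, which gives (1). The other claim follows from $0\le\ln(1+x)\le x$, applied to the eigenvalues of $C^{-1/2}WC^{-1/2}$. □

Consequently, if $R_C$ has range at most $H_0$, a suitable $\eta$ gives
$$\mathrm{Regret}(T)\le4g\beta\sqrt{H_0T}.\tag{2}$$

### 2.2. Calibration Rank

**Definition 1.** *A regularizer $R$ has calibration rank at most $r$ if there is a subspace $V\subseteq\mathbb R^N$ of dimension at least $N-r$ such that $R(OWO^\top)=R(W)$ for all $W$ and all orthogonal $O$ that fix $V^\perp$ pointwise. A regularizer of calibration rank $0$ is called spectral.*

The entropic, Tsallis, Schatten-norm and standard log-determinant regularizers are spectral. If $R$ is spectral and $A\in\mathbb S_{++}$ differs from a multiple of $E$ by a matrix of rank $r$, then $W\mapsto R(AWA)$ has calibration rank at most $r$. Both $R$ and $V$ may be chosen with knowledge of $\Gamma$.

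**Remark 1.** Example 1 of [1] shows that a naive reduction is lossy, but it does not separate the regularizers. In that example $\beta=1$, $g=4$, $\tau=\Theta(N^3)$ and $\rho=(N+3)/(N+1)^2$, so the calibrated bound is of order $N\sqrt T$. The standard regularizer $R_E$, run directly on $\mathcal K$, has range at most $N$ and hence regret $O(\sqrt{NT})$.

## 3. The Regret of Partially Calibrated Regularizers

**Theorem 1** (Main Theorem). *Let $4\le D\le N$, let $r\in\{0,\dots,N\}$, let $\beta,g>0$, and put*
$$H=\frac{DN}{r+\sqrt{DN}}.$$

*(i) For every problem of complexity at most $D$ and every $T$, FTRL with a suitable learning rate and some $R_C$ of calibration rank at most $r$ has $\mathrm{Regret}(T)\le8g\beta\sqrt{HT}$. For $r=0$, this $R_C$ is the standard log-determinant.*

*(ii) There is a problem of complexity at most $D$ on which, for every $T\ge N^5$, every $\eta>0$ and every regularizer of calibration rank at most $r$, FTRL has $\mathrm{Regret}(T)\ge2^{-9}g\beta\sqrt{HT}$.*

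The lower bound rests on a converse to Lemma 1: small regret forces the regularizer to have both a small range and large curvature. We state it for vectors as well as matrices, for use in Section 6.

Let $\mathcal X$ be a compact convex subset of $\mathbb S$ or $\mathbb R^n$, and let $R$ be lower semicontinuous and convex on $\mathcal X$. For $\delta>0$, call $x\in\mathcal X$ *$\delta$-inner* if $R$ has a subgradient $\theta$ at $x$ and some $x'\in\mathcal X$ satisfies $\theta\bullet(x'-x)\ge\delta\|\theta\|_1$.

**Proposition 1** (Main proposition). *Suppose that $\min_{\mathcal X}R=0$, and that FTRL on $\mathcal X$ with $\eta=1$ has worst-case regret $\mathcal R\le\delta T/32$ against $T$ losses from the unit $\|\cdot\|_1$-ball. Let $x$ be $\delta$-inner. Then:*

*(a) $R(x)\le\mathcal R$.*

*(b) If $x\pm\Delta\in\mathcal X$ and $\|\Delta\|_\infty\ge\delta$, then*
$$R(x+\Delta)+R(x-\Delta)-2R(x)\ge\frac{\|\Delta\|_\infty^2\,T}{64\,\mathcal R}.$$

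Part (b) gives curvature along a rank-one direction that has a large entry. Rotation invariance copies this curvature to many orthogonal directions that use little of the $\Gamma$-trace budget. The copies add up to a large range, which (a) turns into regret.

### 3.1. Proof of the Upper Bound

**Proof of Theorem 1(i).** Let $W\in\mathcal K$. By the Cauchy–Schwarz inequality,
$$\mathrm{Tr}\,W^{1/2}\le\|W^{1/2}\Gamma\|_F\|\Gamma^{-1}\|_F\le\sqrt{\tau\rho N}.$$
Since $\ln(1+x)\le\sqrt x$, every $C\succeq\epsilon E$ satisfies
$$-R_C(W)\le\ln\det(E+W/\epsilon)\le\sqrt{\rho\tau N/\epsilon}.\tag{3}$$

Let $K=\Gamma^{-2}$, let $K_r$ be the part of its eigendecomposition belonging to the $r$ largest eigenvalues, and take
$$C=\frac\beta2\,(E+K_r/\rho).$$
Then $C\in\mathcal C$, because $K_r\preceq K$. The choice $V=\ker K_r$ shows that $R_C$ has calibration rank at most $r$. By (3), its range is at most $\sqrt{2DN}$.

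For $r\ge1$, the eigenvalues of $K-K_r$ are at most $\mathrm{Tr}(K)/r\le\rho N/r$. Hence
$$K\preceq K_r+\frac{\rho N}{r}E\preceq\frac{2\rho N}{\beta r}\,C,\qquad\text{so}\qquad\mathrm{Tr}(C^{-1}W)\le\frac{2DN}{r}.$$
By Lemma 2, the range is at most $2DN/\max\{r,\sqrt{DN}\}\le4H$. Now apply (2). □

### 3.2. The Hard Instance

Rescaling $W$ and $L$ preserves complexity and calibration rank, so we take $\beta=g=1$ in all lower bounds. Degenerate cases are handled by the following standard fact.

**Lemma 3.** *If $\mathcal K$ contains every diagonal $0/1$ matrix supported on the first $\ell$ indices, then every algorithm has $\mathrm{Regret}(T)\ge\frac14\sqrt{\min\{\ell,T\}\,T}$.*

Put
$$s=\left\lfloor\frac H{2D}\right\rfloor=\left\lfloor\frac N{2(r+\sqrt{DN})}\right\rfloor.$$
If $s<8$, take $\Gamma=E$ and $\tau=D$. Then $\lfloor D\rfloor\ge H/32$, and Lemma 3 gives
$$\mathrm{Regret}(T)\ge\tfrac1{23}\min\{T,\sqrt{HT}\}\quad\text{for every algorithm and every }T.\tag{4}$$

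Now let $s\ge8$, and put
$$d=\lfloor D\rfloor-2,\qquad q=sd,\qquad k=\lfloor(N-2)/s\rfloor.$$
Choose disjoint *clusters* $B_1,\dots,B_k\subseteq\{3,\dots,N\}$ of size $s$. Let $u_a=\mathbf 1_{B_a}/\sqrt s$ and $\Pi=\sum_au_au_a^\top$, and define
$$\Gamma^2=E-(1-1/s)\Pi,\qquad\tau=D/2.\tag{5}$$
Then $\Gamma^{-2}=E+(s-1)\Pi$, so $\rho<2$ and the complexity is at most $D$. Also $E/s\preceq\Gamma^2\preceq E$. The parameters satisfy
$$r\le N/2,\qquad k\ge2r+d+2sD,\qquad q\ge H/16.\tag{6}$$
The first inequality follows from $s\ge1$. For the second, $k\ge N/s-2\ge2r+2\sqrt{DN}-2$, while $d\le\sqrt{DN}-2$ and $2sD\le H\le\sqrt{DN}$. For the third, $s\ge H/(4D)$ and $d\ge D/4$.

### 3.3. Proof of the Main Proposition and the Lower Bound

**Proof of Proposition 1.** We work with gains, the negatives of losses. Define
$$\Phi(\vartheta)=\max_{y\in\mathcal X}\big(\vartheta\bullet y-R(y)\big),\qquad\Phi_0(\vartheta)=\max_{y\in\mathcal X}\vartheta\bullet y.$$
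The function $\Phi$ is convex, $\Phi(0)=0$ and $\Phi\le\Phi_0$. The decision $y(\vartheta)$ of FTRL at cumulative gain $\vartheta$ is a subgradient of $\Phi$ at $\vartheta$, so
$$z\bullet y(\vartheta)\le\Phi(\vartheta+z)-\Phi(\vartheta)\quad\text{for all }z.\tag{7}$$
Thus FTRL earns at most $\Phi(\vartheta)$ on any gain sequence with sum $\vartheta$, while the best fixed decision earns $\Phi_0(\vartheta)$. Therefore
$$\Phi_0(\vartheta)-\Phi(\vartheta)\le\mathcal R\quad\text{whenever }\|\vartheta\|_1\le T.\tag{8}$$

Let $\theta$ and $x'$ witness that $x$ is $\delta$-inner, so that $\Phi(\theta)=\theta\bullet x-R(x)$. We claim that $\|\theta\|_1\le T/4$. Otherwise, choose $\mu\in(0,1)$ with $\|\mu\theta\|_1=T/4$. Convexity gives $\Phi(\mu\theta)\le\mu\Phi(\theta)\le\mu\theta\bullet x$. Then (8) gives $\mathcal R\ge\mu\theta\bullet(x'-x)\ge\delta T/4$, a contradiction.

Part (a) follows, since $R(x)=\theta\bullet x-\Phi(\theta)\le\Phi_0(\theta)-\Phi(\theta)\le\mathcal R$.

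For (b), let $a=\|\Delta\|_\infty$, and let $\xi$ be the left-hand side of the claimed inequality. Choose $Z$ with $\|Z\|_1=1$ and $Z\bullet\Delta=a$. One of the gains $\pm Z$, followed by zeros, causes regret at least $a$, so $\mathcal R\ge a$. Hence the integer $J=\lfloor aT/(32\mathcal R)\rfloor$ satisfies
$$1\le J\le T/32,\qquad J\ge aT/(64\mathcal R).$$
It suffices to rule out $\xi\le aJ$.

Suppose that $\xi\le aJ$, and put $\psi(j)=Z\bullet y(\theta+jZ)$. By (7), and by testing $x\pm\Delta$ in the definition of $\Phi(\theta\pm JZ)$,
$$J\big(\psi(J)-\psi(-J)\big)\ge\Phi(\theta+JZ)+\Phi(\theta-JZ)-2\Phi(\theta)\ge2aJ-\xi\ge aJ.$$
So some integer $j\in[-J,J-1]$ has $\psi(j+1)-\psi(j)\ge a/(2J)$.

Since $\|\theta+jZ\|_1\le\lfloor T/2\rfloor$, the environment can reach the cumulative gain $\theta+jZ$ in $\lfloor T/2\rfloor$ rounds. The regret at that moment is nonnegative, because $\Phi\le\Phi_0$. The environment then plays $\lfloor T/4\rfloor\ge T/8$ pairs $(Z,-Z)$, followed by zeros. On each pair, a fixed decision earns $0$ and FTRL earns $\psi(j)-\psi(j+1)$. The regret is at least $aT/(16J)\ge2\mathcal R$, a contradiction. □

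**Proof of Theorem 1(ii).** By (4) and $H\le N\le T$, we may assume $s\ge8$ and use the instance (5). Replacing $R$ by $(R-\min_{\mathcal K}R)/\eta$, we may assume $\eta=1$ and $\min_{\mathcal K}R=0$.

Let $\mathcal R=\mathrm{Regret}(T)$ and $\delta=1/(4N^2)$. If $\mathcal R>\delta T/32$, then $T\ge N^5$ gives $\mathcal R>\sqrt{NT}/128\ge\sqrt{HT}/128$. So we may assume that Proposition 1 applies.

Let $V$ be as in Definition 1. The projection onto $V$ has trace at least $N/2$, so its $i$-th diagonal entry is at least $1/2$ for some $i$. Normalizing the projection of $e_i$ gives a unit vector $p\in V$ with $p_i^2\ge1/2$. By (6), the space $V\cap\mathrm{range}(\Pi)\cap p^\perp$ has dimension at least $k-r-1\ge q$. Choose orthonormal vectors $z_1,\dots,z_q$ in it.

For $\lambda\in[0,1/2]^q$, define
$$X(\lambda)=\frac1{4N}E+\sum_{j=1}^q\lambda_jz_jz_j^\top,$$
and let $X_j(\lambda)$ be the same matrix with $z_j$ replaced by $p$. The swap of $z_j$ and $p$ fixes $V^\perp$ and the other $z$'s, so
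$$R(X_j(\lambda))=R(X(\lambda)).\tag{9}$$

We check that each of these matrices $X$ is $\delta$-inner. A symmetric $Y$ with $\|Y\|_\infty\le\delta$ has operator norm at most $1/(4N)$. Hence
$$0\preceq X+Y\preceq\frac1{2N}E+\frac12\Big(pp^\top+\sum_jz_jz_j^\top\Big)\preceq E.$$
Since $\Gamma^2\preceq E$ and $z_j^\top\Gamma^2z_j=1/s$,
$$\mathrm{Tr}(\Gamma(X+Y)\Gamma)\le\frac12+\frac12+\frac q{2s}=1+\frac d2\le\tau.$$
Thus $X+Y\in\mathcal K$. As $X$ is positive definite, $R$ has a subgradient $\theta$ there, and we can take $x'=X+\delta\,\mathrm{sgn}(\theta)$, with the sign applied entrywise.

Let $\lambda^{(j)}$ have its first $j$ coordinates independent and uniform on $\{0,1/2\}$, and its other coordinates equal to $1/4$. Apply Proposition 1(b) at $X_j(\lambda^{(j-1)})$ with $\Delta=pp^\top/4$, for which $\|\Delta\|_\infty\ge1/8$. Together with (9), this gives
$$\mathbb E\,R(X(\lambda^{(j)}))-\mathbb E\,R(X(\lambda^{(j-1)}))\ge\frac12\cdot\frac1{64}\cdot\frac T{64\mathcal R}=\frac T{2^{13}\mathcal R}.$$
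Sum over $j=1,\dots,q$. By Proposition 1(a) and $R\ge0$ on $\mathcal K$, the left-hand sides sum to at most $\mathcal R$. Therefore $\mathcal R^2\ge2^{-13}qT\ge2^{-17}HT$. □

## 4. Adaptive Spectral Regularizers

For $r=0$, the lower bound holds for a much larger class of algorithms and at every horizon. Call an algorithm *adaptively spectral* if in each round there is some spectral regularizer $R_t$ with
$$W_t\in\arg\min_{W\in\mathcal K}\big(R_t(W)+S_{t-1}\bullet W\big).$$
The function $R_t$ absorbs the learning rate. It and the tie-breaking may depend arbitrarily on $\Gamma$, $T$ and the history.

**Theorem 2.** *Let $4\le D\le N$ and $\beta,g>0$. There is a problem of complexity at most $D$ on which, for every $T\ge1$, every adaptively spectral algorithm has*
$$\mathrm{Regret}(T)\ge2^{-11}g\beta\min\{T,(DN)^{1/4}\sqrt T\}.$$

This is tight, by Theorem 1(i) and the trivial bound $2g\beta T$.

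We use Section 3.2 with $r=0$, so that $H=\sqrt{DN}$. By (4), only the instance (5) with $s\ge8$ remains. The comparator is
$$W^*=\frac12\Big(e_1e_1^\top+e_2e_2^\top+s\sum_{a=1}^du_au_a^\top\Big).$$
Its $\Gamma$-trace norm is $1+d/2\le\tau$, so $W^*\in\mathcal K$.

Call the positions $(1,1)$, $(2,2)$ and those in $B_a\times B_a$ for $a\le d$ *watched*. At these positions $W^*$ equals $1/2$. Call a matrix *calm* if all its watched entries lie in $(1/4,3/4)$. The next lemma says that a spectral regularizer can produce a calm decision only when $S_{11}$ and $S_{22}$ are close.

**Lemma 4.** *Let $S\in\mathbb S$ be supported on the watched positions, and let $\mu=\sum_{a\le d}\sum_{i,j\in B_a}|S_{ij}|$. If a calm matrix $W$ minimizes $R(W)+S\bullet W$ over $\mathcal K$ for some spectral regularizer $R$, then $|S_{11}-S_{22}|\le64\mu/q$.*

**Proof.** Choose $a\le d$ with $\sum_{i,j\in B_a}|S_{ij}|\le\mu/d$, and put $u=u_a$. Calmness and $s\ge8$ give
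$$\alpha:=u^\top Wu-W_{11}>\frac s4-\frac34\ge\frac{5s}{32}.$$
We have $\mathrm{Tr}\,W\le s\tau=sD/2$, and $k-d\ge2sD$ by (6). So on some cluster $B_b$ with $b>d$, the diagonal entries of $W$ sum to at most $1/4$. With $v=u_b$, this gives
$$\alpha':=W_{22}-v^\top Wv>0.$$

Let $O$ swap $e_1$ and $u$, and let $O'$ swap $e_2$ and $v$. Define
$$X=OWO-W,\qquad X'=O'WO'-W,\qquad\Delta=X/\alpha+X'/\alpha'.$$
For small $\varepsilon>0$, the matrix $W+\varepsilon\Delta$ is a convex combination of $W$, $OWO$ and $O'WO'$. Hence it is positive semi-definite, and $R(W+\varepsilon\Delta)\le R(W)$.

It is also feasible. The matrices $X$ and $X'$ have trace zero, while $\Pi\bullet X=-\alpha$ and $\Pi\bullet X'=\alpha'$. So $\Gamma^2\bullet\Delta=0$ by (5). The diagonal changes only on $\{1,2\}\cup B_a\cup B_b$, where the diagonal of $W$ is below $3/4$. Thus $W+\varepsilon\Delta\in\mathcal K$ for small $\varepsilon$, and the optimality of $W$ gives $S\bullet\Delta\ge0$.

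The only nonzero watched entry of $X'$ is $X'_{22}=-\alpha'$. The watched entries of $X$ vanish except for $X_{11}=\alpha$ and those in $B_a\times B_a$. For $i\in B_a$, the vector $Oe_i=e_i+(e_1-u)/\sqrt s$ has $\|Oe_i\|_1\le3$. Hence $|X_{ij}|\le9+1$ on $B_a\times B_a$. It follows that
$$0\le S\bullet\Delta\le S_{11}-S_{22}+\frac{10\mu}{d\alpha}\le S_{11}-S_{22}+\frac{64\mu}q.$$
Exchanging the roles of the indices $1$ and $2$ completes the proof. □

**Proof of Theorem 2.** Let $\kappa=\min\{q/64,T\}$. By (6), it suffices to force regret $\sqrt{\kappa T}/64$. If $\kappa<8$, Lemma 3 with $\ell=1$ does so. Assume $\kappa\ge8$, and define
$$w=2\sqrt{T/\kappa}\ge2,\qquad\Psi(x)=\frac{\min\{x^2,w^2\}}{16w},\qquad x_t=(S_t)_{11}-(S_t)_{22}.$$
The function $\Psi$ is $\frac18$-Lipschitz and takes values in $[0,w/16]$. Consider the potential
$$G_t=\sum_{i=1}^tL_i\bullet(W_i-W^*)+\Psi(x_t),\qquad G_0=0.$$

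Once at least $\sqrt{\kappa T}$ non-calm rounds have been played, the environment plays zero for the rest of the game. Until then it acts as follows.

- **$W_t$ is not calm.** Choose a watched $(i,j)$ with $|(W_t)_{ij}-1/2|\ge1/4$, and play $L_t=\pm\frac12(e_ie_j^\top+e_je_i^\top)$ with the sign of $(W_t)_{ij}-1/2$. Then $G_t-G_{t-1}\ge\frac14-\frac18=\frac18$.
- **$W_t$ is calm.** Play whichever of $\pm e_1e_1^\top$ gives the larger $G_t$. Only non-calm rounds put loss on the clusters, so Lemma 4 gives $|x_{t-1}|\le\sqrt{\kappa T}/\kappa=w/2$. Hence $x_{t-1}\pm1$ both lie in $[-w,w]$, and the average increase of the potential over the two signs is $1/(16w)$. Thus $G_t-G_{t-1}\ge1/(16w)$.

If the environment switches to zero losses, then $G_T\ge\sqrt{\kappa T}/8$. Otherwise $G_T\ge T/(16w)=\sqrt{\kappa T}/32$. Finally,
$$\Psi(x_T)\le\frac w{16}=\frac{\sqrt{\kappa T}}{8\kappa}\le\frac{\sqrt{\kappa T}}{64},$$
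so the regret against $W^*$ is at least $\sqrt{\kappa T}/64$. □

## 5. A Regularizer Independent of Γ

When $D=o(N)$, Theorem 1 says that a regularizer matching [1] must break rotation symmetry in $\Omega(N)$ dimensions. We now show that this can be done in the same way for all $\Gamma$. Define
$$R_\star(W)=\sup_{C\in\mathcal C}R_C(W)=-\inf_{C\succ0,\ C_{ii}\le\beta}\ \ln\det(E+C^{-1}W).$$
This function depends only on $N$ and $\beta$.

**Theorem 3.** *For every $\Gamma\in\mathbb S_{++}$ and all $\tau,g,\eta>0$, FTRL on $\mathcal K$ with the regularizer $R_\star$ satisfies*
$$\mathrm{Regret}(T)\le\frac{\rho\tau}{\beta\eta}+4g^2\beta^2\eta T.$$
*With $\eta$ chosen to minimize this bound, $\mathrm{Regret}(T)\le4g\sqrt{\beta\rho\tau T}$.*

**Proof.** As a supremum of continuous convex nonpositive functions, $R_\star$ is finite, convex, lower semicontinuous and nonpositive.

By Lemma 2, each $R_C$ satisfies (1) with $\sigma=1/(4g^2\beta^2)$. Bound $R_C$ by $R_\star$ on the right-hand side of (1), and take the supremum over $C$ on the left. This shows that $R_\star$ satisfies (1) with the same $\sigma$.

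Finally, $C=(\beta/\rho)\Gamma^{-2}$ belongs to $\mathcal C$. So for $W\in\mathcal K$,
$$0\ge R_\star(W)\ge R_C(W)\ge-\frac\rho\beta\,\mathrm{Tr}(\Gamma W\Gamma)\ge-\frac{\rho\tau}\beta.$$
Lemma 1 completes the proof. □

The supremum costs nothing because every $R_C$ is nonpositive on the whole cone $\mathbb S_+$. A badly calibrated member of the family therefore cannot enlarge the range.

The next formula shows that $R_\star$ is a spectral function after a diagonal rescaling. For $\lambda\ge0$, let
$$f(\lambda)=\inf_{c>0}\big(\ln(1+\lambda/c)+c\big).$$
This function is concave and satisfies $0\le f(\lambda)\le2\sqrt\lambda$, so it is continuous.

**Proposition 2.** *With $P$ ranging over nonnegative diagonal matrices,*
$$R_\star(W)=\min_P\Big(\beta\,\mathrm{Tr}\,P-\mathrm{Tr}\,f(P^{1/2}WP^{1/2})\Big).\tag{10}$$

**Proof.** The map $C\mapsto-R_C(W)$ is convex on $\mathbb S_{++}$ [11]. Indeed, with $A=W+C$, its second derivative in direction $X$ is $\mathrm{Tr}(C^{-1}XC^{-1}X)-\mathrm{Tr}(A^{-1}XA^{-1}X)$, which is nonnegative because $0\preceq A^{-1}\preceq C^{-1}$.

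The constraints $C_{ii}\le\beta$ are strictly feasible, so Lagrange duality gives
$$-R_\star(W)=\sup_P\ \inf_{C\succ0}\big(-R_C(W)+P\bullet C-\beta\,\mathrm{Tr}\,P\big).$$
The infimum is a finite concave function of $P$, so the supremum may be restricted to $P\succ0$.

For such $P$, put $\tilde C=P^{1/2}CP^{1/2}$ and $\tilde W=P^{1/2}WP^{1/2}$. The first two terms become $-R_{\tilde C}(\tilde W)+\mathrm{Tr}\,\tilde C$. This expression is convex in $\tilde C$ and invariant under sign changes of an eigenbasis of $\tilde W$. By averaging, we may take $\tilde C$ diagonal in that basis, so its infimum is $\mathrm{Tr}\,f(\tilde W)$.

The expression in (10) is continuous in $P$ and tends to $+\infty$ with $\mathrm{Tr}\,P$. Its infimum over $P\succ0$ is therefore a minimum over $P\succeq0$. □

**Remark 2.** Let $W_t$ be the decision of FTRL with $R_\star$, and let $P_t$ attain (10) at $W_t$. Then $W_t$ minimizes $-\mathrm{Tr}\,f(P_t^{1/2}WP_t^{1/2})+\eta S_{t-1}\bullet W$ over $\mathcal K$. So Theorem 2 cannot be extended to algorithms that may also choose a diagonal rescaling in each round.

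**Remark 3.** For computation, one can restrict the supremum defining $R_\star$ to $C\succeq\beta E/2$. The choice $C=\frac\beta2(E+\Gamma^{-2}/\rho)$ shows that the range is then at most $2\rho\tau/\beta$. Each FTRL step becomes a smooth convex–concave saddle point problem over compact sets.

## 6. Application to Matrix Completion with Side Information

### 6.1. Mistake Bounds

In OBMC, the algorithm receives $(i_t,j_t)\in[m]\times[n]$ and predicts a label $y_t\in\{-1,1\}$. In [1] (Section 4.3), the side information is encoded by a block-diagonal $\Gamma$ with $N=m+n$ and $\rho=1$. Each comparator of quasi-dimension at most $\widehat{\mathcal D}$ becomes the upper right block of some $W^*\in\mathcal K$, where $\beta=1$ and $\tau=\widehat{\mathcal D}$. For a margin $\gamma>0$, put
$$Z_t=\tfrac12\big(e_{i_t}e_{m+j_t}^\top+e_{m+j_t}e_{i_t}^\top\big),\qquad\mathrm{hloss}(W^*)=\sum_t\big[1-y_tZ_t\bullet W^*/\gamma\big]_+.$$
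The mistake-driven algorithm predicts the sign of $Z_t\bullet W$ for the current FTRL decision $W$. After each mistake, it feeds $L_t=-y_tZ_t/\gamma$ to FTRL.

**Corollary 1.** *Let $\eta=\gamma^2/8$ and $W^*\in\mathcal K$. The number $M$ of mistakes satisfies*
$$M\le\frac{16\,\widehat{\mathcal D}}{\gamma^2}+2\,\mathrm{hloss}(W^*)\quad\text{with }R_\star,\qquad M\le\frac{16\sqrt{\widehat{\mathcal D}(m+n)}}{\gamma^2}+2\,\mathrm{hloss}(W^*)\quad\text{with }R_E.$$

**Proof.** In a round with a mistake, the loss of FTRL is nonnegative, and $-L_t\bullet W^*$ is at least $1$ minus the hinge loss of that round. Lemma 1 with $g=1/\gamma$ therefore gives
$$M-\mathrm{hloss}(W^*)\le H_0/\eta+4\eta M/\gamma^2=8H_0/\gamma^2+M/2.$$
We can take $H_0=\widehat{\mathcal D}$ for $R_\star$, by the proof of Theorem 3, and $H_0=\sqrt{\widehat{\mathcal D}(m+n)}$ for $R_E$, by (3). □

### 6.2. Regularizing Only the Predicted Block

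Only the upper right block of $W$ is used for prediction, so one might try to regularize that block alone. Theorem 3 has no analogue of this kind, even for $m=1$.

Let $K$ be an $n\times n$ positive definite matrix with $K_{ii}\le1$. Take $\Gamma^2=\mathrm{diag}(1,K^{-1})$, $\beta=1$ and $\tau=2$. The upper right blocks of the matrices in $\mathcal K$ form the ellipsoid
$$\mathcal E_K=\{x\in\mathbb R^n:x^\top K^{-1}x\le1\}\subseteq[-1,1]^n.$$
Indeed, each $x\in\mathcal E_K$ comes from the outer product of the vector $(1,x)$ with itself. Conversely, if $\begin{pmatrix}a&x^\top\\x&Y\end{pmatrix}\in\mathcal K$, then $xx^\top\preceq aY$, so $x^\top K^{-1}x\le a(2-a)\le1$.

Thus $R_\star$ yields regret at most $4\sqrt{2T}$ on every $\mathcal E_K$, against loss vectors in the unit $\|\cdot\|_1$-ball.

**Theorem 4.** *Let $R:[-1,1]^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, convex and finite on $(-1,1)^n$. There is a positive definite $K$ with $K_{ii}\le1$ such that, for all $T\ge1$ and $\eta>0$, FTRL on $\mathcal E_K$ with regularizer $R$ has worst-case regret at least $\frac1{160}\min\{T,\sqrt{nT}\}$ against these losses.*

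Up to a constant, this is the regret on the whole cube, so such a regularizer gains nothing from the side information in the worst case.

**Proof.** Let $\delta=1/5$. Starting from $0$, set the coordinates to independent uniform values in $\{-\delta,\delta\}$, one at a time. The expected increments of $R$ telescope. Hence there are $j\in[n]$ and $u,v\in[-\delta,\delta]^n$ with
$$R(u+\delta e_j)+R(u-\delta e_j)-2R(u)\le\frac2n\big(R(v)-R(0)\big).\tag{11}$$
Let $\sigma_u$ and $\sigma_v$ be the sign vectors of subgradients of $R$ at $u$ and $v$, and set
$$K=\tfrac15\big(E+\delta^{-2}uu^\top+\delta^{-2}vv^\top+\sigma_u\sigma_u^\top+\sigma_v\sigma_v^\top\big).$$
Then $K_{ii}\le1$. Each $z\in\{u,v,\delta\sigma_u,\delta\sigma_v,\delta e_j\}$ satisfies $K\succeq5zz^\top$, so $z^\top K^{-1}z\le1/5$. Thus $\mathcal E_K$ contains these vectors and the sum and difference of any two of them. In particular, $u$ and $v$ are $\delta$-inner, and $u\pm\delta e_j\in\mathcal E_K$.

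Replace $R$ by $(R-\min_{\mathcal E_K}R)/\eta$, which preserves (11). Let $\mathcal R$ be the worst-case regret. Either $\mathcal R>\delta T/32=T/160$, or Proposition 1 applies to both sides of (11) and gives
$$\frac{\delta^2T}{64\,\mathcal R}\le\frac{2\mathcal R}n.$$
In the latter case, $\mathcal R\ge\sqrt{nT/3200}$. □

## 7. Conclusions

For $4\le D\le N$ and $T\ge N^5$, we determined, up to absolute constants, the best worst-case regret of FTRL at each calibration rank. For spectral regularizers, the result holds at every horizon and under arbitrary adaptation. This confirms the view of [1] that the standard log-determinant is insufficient, and shows that no other spectral regularizer has a better worst-case rate. Nevertheless, the regularizer need not depend on the side information, since the upper envelope of all calibrated log-determinants serves every $\Gamma$.

Our lower bounds concern regret, and they do not imply lower bounds on the mistakes of the mistake-driven algorithm. Such bounds remain open, as does the trade-off for $r>0$ at horizons below $N^5$.

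## Appendix A

### Appendix A.1. Proof of Lemma 1

We include the argument because [4] assumes differentiability, which we do not assume for $R_\star$.

Let $F_t(W)=R(W)+\eta S_{t-1}\bullet W$ and $a_t=L_t\bullet(W_t-W_{t+1})$. Each $F_t$ satisfies (1). Applying (1) with $Y$ a minimizer and letting $\alpha\to0$ gives
$$F_t(W_{t+1})-F_t(W_t)\ge\frac\sigma2a_t^2,\qquad F_{t+1}(W_t)-F_{t+1}(W_{t+1})\ge\frac\sigma2a_t^2.$$
Adding these yields $\eta a_t\ge\sigma a_t^2$, so $a_t\le\eta/\sigma$.

By induction on $T$, we have $R(W_1)+\eta\sum_{t\le T}L_t\bullet W_{t+1}\le F_{T+1}(W_{T+1})$. Hence $\sum_tL_t\bullet(W_{t+1}-W)\le H_0/\eta$ for all $W\in\mathcal K$. Adding $\sum_ta_t$ proves the lemma. □

### Appendix A.2. Proof of Lemma 3

Let $\ell'=\min\{\ell,T\}$ and $b=\lfloor T/\ell'\rfloor\ge T/(2\ell')$. For each $i\le\ell'$, play $b$ losses $\pm e_ie_i^\top$ with independent uniform signs, and play zero in the remaining rounds. The algorithm has expected loss $0$.

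By Khintchine's inequality, a sum of $b$ such signs has expected absolute value at least $\sqrt{b/2}$. The best diagonal $0/1$ matrix therefore has expected loss at most $-\frac{\ell'}2\sqrt{b/2}\le-\frac14\sqrt{\ell'T}$. □
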